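# Sparse Knowledge Graphs with a Tensor SVD Are Translation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The quantum inference algorithm of Ma and Tresp assumes that the binary tensor of a knowledge graph is close to one with a tensor singular value decomposition (SVD), and that queries have few answers. We ask which knowledge graphs have an exact tensor SVD when every query $(s,p,?)$ and $(?,p,o)$ has at most $\Delta$ answers. We prove that each connected graph of this kind is governed by a finite abelian group. Entities and predicates receive boundedly many labels in the group, and every fact is an instance of *subject + predicate = object*. The bound depends only on $\Delta$. Consequently, group arithmetic gives a bounded candidate list for each query, and multi-hop neighborhoods grow polynomially, which excludes deep family trees. The proof rests on a structure theorem for arbitrary families of commuting bounded-degree multigraphs that cover a complete graph.

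## 1 Introduction

A knowledge graph is a collection of facts *(subject, predicate, object)*. Its semantic tensor $\chi\in\{0,1\}^{d_1\times d_2\times d_3}$ has a one at each fact. Inference means answering queries such as $(s,p,?)$ from a compact model of $\chi$. Two common kinds of model are tensor factorizations and translation models. The latter embed the data in a group so that $s+p\approx o$ for each fact [2, 3].

Ma and Tresp [1] base a quantum inference algorithm on a factorization whose factors are orthonormal in all three modes, the tensor SVD. Their post-selection step also asks that a query have $\mathcal O(1)$ answers. Every binary matrix has an SVD, but for tensors the existence of one is a strong restriction. This raises three questions:

(1) What does a knowledge graph with a tensor SVD and few answers per query look like? (2) What does this structure give for inference? (3) Can such a graph contain familiar relational patterns, such as a family tree?

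The first part of this paper answers (1): the graph is a translation model over a finite abelian group, with boundedly many labels per entity and predicate. No fact is exceptional, and nothing is assumed about the rank, the singular values, or the number of predicates. The second part answers (2) and (3) and gives examples that limit how far the statement can be strengthened. Our results concern exact decompositions, and the constants are not effective.

### 1.1 Related Work

Boralevi, Draisma, Horobeţ and Robeva [4] characterize tensors with a tensor SVD by polynomial equations, and Auddy and Yuan [5] give perturbation bounds for them. These works do not describe the binary solutions of the equations.

The closest structural results that we know are in algebraic combinatorics. Akbari and Herman [6] show that $K_n$ splits into commuting perfect matchings only if $n$ is a power of two, and into commuting Hamilton cycles only if $n$ is prime. Muzychuk and Ponomarenko [7] show that pseudocyclic association schemes of fixed valency and large rank come from Frobenius groups. Buchstaber, Gaifullin and Veselov [8] classify involutive commutative two-valued groups. The last two results assume a span of matrices closed under multiplication, with an identity. Theorem 2 below allows any degree bound and assumes no closure, identity, regularity, or disjointness.

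Gowers and Long [9] show that a dense part of a partially associative multiplication table approximates a metric group. Green [10] shows that an exact group cannot be obtained in their setting. Here integrality and exact commutation give a true group that accounts for every fact.

Several ideas in our proof are borrowed. Clusters adapt the core relation of Ben-Yaacov, Tomašić and Wagner [11]. Unique completion of generic squares appears in [7], and majority decoding in [12]. We use ultraproducts as Hrushovski does [13]. The one deep result that we invoke is the structure theorem for approximate groups of Breuillard, Green and Tao [14].

## 2 Tensor Singular Value Decomposition of Sparse Graphs

**Notation.** The slice of a predicate $p$ is the matrix $M_p=(\chi_{spo})_{s,o}$. The *degree* of $\chi$ is the largest row or column sum of a slice. Subjects, predicates and objects are called *items*; an entity in its two roles counts as two items. Two items are *linked* if they occur in a common fact. We discard items that occur in no fact, and *components* are taken with respect to links.

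**Definition 1.** A *tensor SVD* of rank $R$ is an expression
$$\chi=\sum_{i=1}^R\sigma_i\,u_1^{(i)}\otimes u_2^{(i)}\otimes u_3^{(i)},\qquad \sigma_i\ne0,$$
in which $u_k^{(1)},\dots,u_k^{(R)}$ are orthonormal for $k=1,2,3$. We allow complex vectors, which includes the real case of [1].

**Lemma 1.** *Let $\chi$ be binary with a tensor SVD of rank $R$.*

1. *The matrices $M_q^\top M_p$ commute with one another.*
2. *Within a component, any two items of different kinds are linked.*
3. *If $\chi$ is connected and has degree at most $\Delta$, then $R\ge\max\{d_1,d_3\}/\Delta^2$.*

*(Proof in Appendix A.1)*

Thus low rank is impossible for large connected graphs of bounded degree. We show that they have a different compact description.

**Definition 2.** A *$K$-translation model* of $\chi$ is a finite abelian group $G$ with $|G|\le Kd_3$, together with a set $\Lambda(\cdot)\subset G$ of between $1$ and $K$ labels for each item. Each element of $G$ labels at most $K$ subjects and at most $K$ objects, and every fact $(s,p,o)$ satisfies
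$$\Lambda(o)\subset\Lambda(s)+\Lambda(p),\qquad \Lambda(s)\subset\Lambda(o)+\Lambda(p).$$

**Theorem 1.** *For every $\Delta$ there is a $K$ such that, if a binary tensor of degree at most $\Delta$ has a tensor SVD, then each of its components has a $K$-translation model.*

We deduce this from a statement about commuting multigraphs.

**Theorem 2.** *For every $D$ there is a $K$ with the following property. Let $Y$ be a finite set and let $(L_x)_{x\in X}$ be a finite family of nonzero, commuting, symmetric $Y\times Y$ matrices with nonnegative integer entries and row sums at most $D$. Suppose that for all $y,y'\in Y$ some $L_x(y,y')$ is positive.*

*Then there are an abelian group $G$ with $|G|\le K|Y|$ and nonempty sets $\Lambda(y),\Phi(x)\subset G$ of size at most $K$ such that each $g\in G$ lies in at most $K$ of the sets $\Lambda(y)$, and*
$$L_x(y,y')>0\ \Longrightarrow\ \Lambda(y)\subset\Lambda(y')+\Phi(x).$$

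*Proof outline.* The full proof occupies Appendices A.2–A.5. We first merge points that have a common neighbor in a positive proportion of the graphs, forming clusters. Modulo clusters, generic squares close uniquely, so generic steps from a base point can be added (A.2). Integrality turns this addition into an exact cancellative law (A.3). Its sumsets are small, and it yields a finite abelian group that describes a positive proportion of the edges (A.4). Finally, commutation transports the description to every edge (A.5). ∎

*Proof of Theorem 1.* Work in one component and fix a predicate $p_0$ in it. On its objects put
$$L_p=M_p^\top M_{p_0}+M_{p_0}^\top M_p.$$
By Lemma 1 these symmetric matrices are nonzero and commute. Their row sums are at most $2\Delta^2$. Given objects $o,o'$, Lemma 1 provides a fact $(s,p_0,o')$ and then a fact $(s,p,o)$, so $L_p(o,o')>0$. Theorem 2 therefore applies.

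For each subject choose a fact $(s,p_0,o_s)$. Put $\Lambda(s)=\Lambda(o_s)$ and $\Lambda(p)=\Phi(p)$. The map $s\mapsto o_s$ is at most $\Delta$-to-one. A fact $(s,p,o)$ gives $L_p(o,o_s)=L_p(o_s,o)>0$, and both inclusions follow. ∎

## 3 Inference on Knowledge Graphs with a Tensor SVD

Throughout this section $\chi$ satisfies the hypotheses of Theorem 1, and $K=K(\Delta)$.

### 3.1 Single Queries

**Corollary 1.** *If $\chi$ is connected, there is a table of $\mathcal O_\Delta((d_1+d_2+d_3)\log(2d_3))$ bits with the following property. For any query $(s,p,?)$ or $(?,p,o)$, a bounded number of lookups and group operations produces at most $K^2$ candidates that include every correct answer.*

*Proof.* Store the labels of each item and the entities that carry each label. Given $(s,p,?)$, take any $g\in\Lambda(s)$. Every answer has a label in $g-\Lambda(p)$. The other query is symmetric. ∎

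For comparison, the graph has at least $d_1d_2$ facts, and its tensor SVD has rank linear in the number of entities.

### 3.2 Multi-hop Queries

**Corollary 2.** *Fix any $k$ predicates, and consider the bipartite graph of subjects and objects joined by their facts. Every ball of radius $\ell$ in it has at most $2K(\ell+1)^{Kk}$ vertices.*

*Proof.* Take a label $g$ of the center. Along each edge, a label of the next vertex is obtained by subtracting a label of one of the predicates. There are at most $Kk$ such labels and they commute. Hence at most $(\ell+1)^{Kk}$ group elements are reached, and each labels at most $2K$ vertices. ∎

Suppose the graph has the mutually inverse predicates *hasParent* and *hasChild*. Using them alternately, a person with $2^\ell$ distinct ancestors in generation $\ell$ gives $2^\ell\le 2K(\ell+1)^{2K}$. The depth of such a pedigree is therefore bounded in terms of $\Delta$ alone. Adding entities, predicates, or facts cannot remove this obstruction while the degree stays at most $\Delta$.

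## 4 Examples of Tensor SVDs

**The degree bound is needed.** For $f:\mathbb Z_2^k\to\{0,1\}$, the characters of $\mathbb Z_2^k$ give a real tensor SVD of $\chi_{spo}=f(s+p+o)$. Assign linearly independent vectors to the items of any binary tensor and choose $f$ accordingly. This shows that every binary tensor is a subtensor of a binary tensor with a tensor SVD.

**Several labels are needed.** Let $G=\mathbb Z_m\times\mathbb Z_2^2$ with $m$ odd, and let $a_1,a_2,a_3$ be its three involutions. The items of mode $k$ are the pairs $[g]=\{g,a_k-g\}$. A triple is a fact if it has representatives with sum zero. The query $([g],[h],?)$ has the two distinct answers $[-g-h]$ and $[-g+h-a_2]$, and the degree is $2$.

For a character $\psi$ put $u_k^\psi([g])=\psi(g)+\psi(a_k-g)$. Then
$$2|G|\,\chi=\sum_\psi u_1^\psi\otimes u_2^\psi\otimes u_3^\psi .$$
The vector $u_k^{\bar\psi}$ is both the conjugate of $u_k^\psi$ and a multiple of it, and different pairs $\{\psi,\bar\psi\}$ give orthogonal vectors. So $\chi$ has a real tensor SVD.

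Suppose each item had a single label $\lambda$, with $\lambda(o)-\lambda(s)-\lambda(p)$ confined to a set of $K$ errors and each label used by at most $K$ objects. An object would then share a query with at most $K^3$ objects. But $[z]$ shares a query with every $[z+2h-a_2]$, and there are at least $m/2$ of these.

**The singular vectors need not be characters.** Let each mode be $\{0,\dots,m-1\}\times\mathbb Z_7$, and let $Q=\{1,2,4\}$. Declare $((i,a),(j,b),(k,c))$ a fact in two cases:

- $i+j+k=m-1$ and $a+b+c\in Q$;
- $i+j+k=2m-1$ and $a+b+c\in-Q$.

The degree is $3$. For a character $\psi$ of $\mathbb Z_7$ put $\alpha_\psi=\sum_{q\in Q}\bar\psi(q)$. Summing geometric series gives the complex tensor SVD
$$\chi=\frac1{7m}\sum_\psi\ \sum_{\lambda^m=\bar\alpha_\psi/\alpha_\psi}\alpha_\psi\lambda^{1-m}\,u_{\lambda,\psi}^{\otimes3},\qquad u_{\lambda,\psi}(i,a)=\lambda^i\psi(a).$$
For $\psi\neq1$ we have $\lambda^m=(-3\pm\sqrt{-7})/4$, which is not a root of unity. So these vectors are not characters of a finite group.

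## 5 Conclusion

We have shown that a tensor SVD forces a knowledge graph of bounded degree to be a translation model over a finite abelian group. This gives bounded candidate lists and polynomial growth, while the rank must be large.

Three questions remain open. We give neither an explicit $K(\Delta)$ nor an efficient way to find the labels. We bound the answers to both $(s,p,?)$ and $(?,p,o)$, whereas the post-selection in [1] involves only the first. Finally, [1] assumes only an approximate tensor SVD. Corollary 2 cannot survive that relaxation unchanged, because one predicate among many can be replaced by an expander at small relative cost in Frobenius norm.

## A Appendix

### A.1 Proof of Lemma 1

Write $M_p=U_1\Sigma_pU_3^\top$, where $U_k$ has columns $u_k^{(i)}$ and $\Sigma_p=\mathrm{diag}(\sigma_iu_2^{(i)}(p))$. Since $M_q$ is real, $M_q^\top=\bar U_3\bar\Sigma_qU_1^*$. Thus $M_q^\top M_p=\bar U_3\bar\Sigma_q\Sigma_pU_3^\top$, which proves (1). We also get $M_pM_q^\top M_r=M_rM_q^\top M_p$.

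If $(s,p,o)$ and $(s,p',o')$ are facts, then $M_pM_p^\top M_{p'}$ is positive at $(s,o')$. So is $M_{p'}M_p^\top M_p$, and hence $p$ is linked to $o'$. By symmetry of the modes, two items of different kinds that are linked to a common item are linked to each other.

Suppose a shortest path between two items of different kinds has length greater than one. It must alternate between two kinds, so it has an initial segment $v_0v_1v_2v_3$. A fact containing $v_1,v_2$ has a third item, which is then linked to both $v_0$ and $v_3$. So $v_0$ is linked to $v_3$, a contradiction. This proves (2).

For (3), we have $|\sigma_iu_2^{(i)}(p)|\le\|M_p\|\le\Delta$, so $|\sigma_i|^2\le\Delta^2d_2$. By (2), the number of facts $\sum_i|\sigma_i|^2$ is at least $d_2\max\{d_1,d_3\}$. ∎

### A.2 Clusters and Free Words

No $L_x$ has a zero row. Indeed, the Perron vector of the positive matrix $\sum_xL_x$ is an eigenvector of $L_x\ne0$, necessarily with positive eigenvalue. Write $L_xy$ for the set of neighbors of $y$. Commutation gives the *square rule*: if $y_1\in L_xy$ and $y_2\in L_{x'}y$, then $L_{x'}y_1$ meets $L_xy_2$.

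Suppose Theorem 2 fails for some $D$. Take an ultraproduct of counterexamples for $K=1,2,\dots$. Then $n=|Y|$ is infinite, since the trivial group handles bounded $|Y|$. By Łoś's theorem it suffices to construct internal $G,\Lambda,\Phi$ with a finite $K$.

**Conventions.** We write $a\lesssim b$ if $a\le Cb$ for a standard $C$, and $a\asymp b$ if also $b\lesssim a$. Hyperfinite sets carry normalized Loeb measure. We use Keisler's Fubini theorem [15] and approximation of measurable sets by internal sets. We also use *saturation*: an internal set covered by an increasing sequence of internal sets lies in one of them. In particular, countable internal sets are finite, and an internal family of finite sets has bounded size.

Fix $y_0\in Y$. For each $q\in Y$ select a matrix joining $y_0$ to $q$, and index these selections by a set $X_0$ of $n$ *letters*. For a word $w=a_1\cdots a_m$ of standard length, put $L_w=\prod_iL_{a_i}$ and $L_I=\prod_{i\in I}L_{a_i}$. Let
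$$W=\frac1n\sum_{a\in X_0}L_a^2,\qquad y\sim_ky'\iff W^k(y,y')\ge1/k .$$
Since $W(y,y)\ge1$, these internal relations increase with $k$, and each has bounded degree. Their union is an equivalence relation with countable classes $[y]$, called *clusters*.

If $y\sim_ky'$ and $z\in L_xy$, then $(W^kL_x)(z,y')=(L_xW^k)(z,y')\ge1/k$. So $[z]$ meets $L_xy'$. Hence the set $L_xP$ of clusters meeting $L_xy$ is the same for all $y$ in a cluster $P$. These relations on clusters are symmetric, commute, and have bounded degree.

**Lemma A 1.** *(i) If $Q\in L_v^2P$ for a non-null set of $v\in X_0^k$, then $Q=P$. (ii) For each word $u$, almost every $(y,v)\in Y\times X_0^k$ satisfies $L_u[y]\cap L_v^2[y]\subset\{[y]\}$.*

*Proof.* Fix $y\in P$. As $Q$ is countable, some $y'\in Q$ has $L_v^2(y,y')\ge1$ for a non-null set of $v$. The average of $L_v^2$ is $W^k$, so $y'\in P$. For (ii), apply (i) to the finitely many clusters in $L_u[y]$ and use Fubini. ∎

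Call $w$ *free at* $y_*$ if $L_I^2P\cap L_J^2P=\{P\}$ for all disjoint $I,J$ and all clusters $P$ reachable from $[y_*]$ by finite walks in the letters of $w$. By Lemma A 1(ii), the pairs $(y,w)$ for which this fails at $P=[y]$ form a null set. Walking along a fixed sequence of positions of $w$ is a bounded-to-bounded correspondence on such pairs, and there are countably many sequences. So we can fix $y_*$ at which almost every word of each length is free.

Let $w$ be free, let $I,J$ be disjoint, and let $P,R$ be reachable. At most one cluster $Q$ satisfies $Q\in L_IP$ and $R\in L_JQ$, because any other would lie in $L_I^2Q\cap L_J^2Q$. We call $Q$ the *middle* cluster. Let $\Pi_P$ be the coordinate projection onto $P$, acting on vectors of standard finite support. Then
$$\Pi_RL_J\Pi_QL_I\Pi_P=\Pi_RL_{I\cup J}\Pi_P.\tag{1}$$

Choose $x$ joining $y_0$ to $y_*$. If the letter $a$ was selected for $q$, the square rule gives a point $q_a\in L_ay_*\cap L_xq$. The map $a\mapsto q_a$, chosen internally, is at most $D$-to-one.

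**Lemma A 2.** *For free $w=a_1\cdots a_m$ there is a unique family of clusters $(P_I)_{I\subset\{1,\dots,m\}}$ with $P_\emptyset=[y_*]$, $P_{\{i\}}=[q_{a_i}]$, and $P_{I\cup\{i\}}\in L_{a_i}P_I$ for $i\notin I$.*

*Proof.* The family is unique because $P_{I\cup\{i,j\}}$ is the middle cluster between $P_{I\cup\{i\}}$ and $P_{I\cup\{j\}}$.

Any $R\in L_w[y_*]$ defines a family: let $P_I$ be the middle cluster between $[y_*]$ and $R$ for $(I,I^c)$. Reordering the walk from $P_I$ to $R$ so that it starts with $a_i$ shows that $P_{I\cup\{i\}}\in L_{a_i}P_I$. It remains to choose $R$. By induction let $P'$ be the top cluster for $a_1\cdots a_{m-1}$. The square rule gives $R\in L_{a_m}P'\cap L_{\{1,\dots,m-1\}}[q_{a_m}]$. Then $R\in L_{\{i\}^c}[q_{a_i}]$ for every $i$, so $P_{\{i\}}=[q_{a_i}]$. ∎

Let $P(w)$ be the top cluster and put $F(w)=\Pi_{P(w)}L_we_{y_*}$. This is a nonzero integer vector. Neither $P(w)$ nor $F(w)$ depends on the order of the letters. By (1), for free $wv$,
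$$F(wv)=\Pi_{P(wv)}L_vF(w).\tag{2}$$
The vector $F(w)$ is a measurable choice among the boundedly many restrictions of $L_we_{y_*}$. It therefore agrees almost everywhere with an internal choice $F^\circ(w)$. Choose internally a point $y(w)$ in the support of $F^\circ(w)$.

If $P(w)$ and all letters but $a_i$ are known, the condition $[q_{a_i}]\in L_{\{i\}^c}P(w)$ leaves countably many choices for $a_i$. Saturation gives the following counting rule.

> (★) On an internal set of free words, an internal function that determines $P(w)$ and the letters outside $k\ge1$ fixed positions has fibers of size $\lesssim n^{k-1}$.

### A.3 An Exact Equivalence of Words

The vector $\Pi_{[y_*]}L_aF(a)$ has integer entries and finite support in the countable set $[y_*]$. So it takes countably many values, and it equals a constant $h$ on some non-null internal set $E\subset X_0$. From now on all letters come from $E$.

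Call $w$ *good* if, for each $k\ge0$ and almost every $v\in E^k$, the word $wv$ is free and $F^\circ(wv)=F(wv)$. Almost every word is good, and almost every extension of a good word is good.

**Lemma A 3.** *Let $w,w'$ be good and $k\ge1$. Suppose $F(wv)=F(w'v)$ for a non-null set of $v\in E^k$. Then $P(w)=P(w')$, and $F(wu)=F(w'u)$ for almost every $u\in E^l$, for every $l\ge1$.*

*Proof.* We first treat clusters. If $P(wv)=P(w'v)$, then $P(w')\in L_v^2P(w)$. By Lemma A 1(i), $P(w)=P(w')=:P$.

For $v$ in the given non-null set, put $Q=P(wvu)$ and $Q'=P(w'vu)$. Passing through $P(wv)$ gives $Q'\in L_u^2Q$, and passing through $P(vu)$ gives $Q'\in L_{ww'}Q$. By (★), the map $(v,u)\mapsto(y(wvu),u)$ pulls null sets back to null sets. So Lemma A 1(ii) gives $Q=Q'$ for almost every such $(v,u)$. Now apply the first paragraph to $wu$ and $w'u$. It gives $P(wu)=P(w'u)$ for almost every $u$ of each length.

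We turn to vectors. Put
$$f=F(w)-F(w'),\qquad g_u=\Pi_{P(wu)}L_u\Pi_P,\qquad S_c=g_c^\top g_c .$$
By (2), $F(wu)-F(w'u)=g_uf$ almost everywhere. For a word $u$ and a letter $c$, write $Q=P(wu)$, $R=P(wc)$ and $T=P(wuc)$. Factoring $g_{uc}$ in both orders and using (1),
$$g_{uc}^\top g_{uc}=\Pi_PL_u(\Pi_QL_c\Pi_TL_u\Pi_R)L_c\Pi_P=\Pi_PL_u(\Pi_QL_u\Pi_PL_c\Pi_R)L_c\Pi_P=g_u^\top g_uS_c .$$
So for almost every $u=c_1\cdots c_l$, the operators $S_{c_i}$ commute and their product is $g_u^\top g_u$. Again by (1) and (2),
$$S_cF(w)=\Pi_PL_c\Pi_RL_wF(c)=\Pi_PL_w\Pi_{[y_*]}L_cF(c)=\Pi_PL_wh .$$
The same holds for $w'$. Thus $S_cf=\Pi_P(L_w-L_{w'})h=:f'$ does not depend on $c$, and therefore $g_u^\top g_uf=S_{c_1}^lf$. As $S_{c_1}$ is symmetric, $g_uf=0$ if and only if $f'=0$. This condition involves neither $u$ nor $l$, and the hypothesis shows that it holds. ∎

**Lemma A 4.** *There is an internal map $\pi$ on each $E^m$, with disjoint ranges for different $m$, such that the following hold after a null set of good words is discarded.*

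1. *Let $w,w'$ be good. If $\pi(w)=\pi(w')$, then $P(w)=P(w')$ and $\pi(wv)=\pi(w'v)$ for almost every $v$. Otherwise $\pi(wv)\ne\pi(w'v)$ for almost every $v$.*
2. *$\pi(wv)=\pi(vw)$ almost everywhere.*
3. *For almost every $w\in E^m$, the fiber of $\pi$ containing $w$ has size $\asymp n^{m-1}$.*

*Proof.* For $w,w'\in E^m$, write $w\equiv w'$ if $F^\circ(wc)=F^\circ(w'c)$ for at least half of the letters $c$. This relation is internal, and by Lemma A 3 it is an equivalence relation on good words. Exhaust the good words, up to a null set, by an increasing sequence of internal sets. By countable saturation, their union lies in an internal set on which $\equiv$ is an equivalence relation. Let $\pi$ be the quotient map there, with one extra value elsewhere.

Keep the good words that lie in this union and almost all of whose extensions, of each length, lie in the corresponding unions. Then (1) follows from Lemma A 3, and (2) from the symmetry of $F$.

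For (3), let $\Omega\subset E^m$ be an internal set of good words. Suppose all their fibers are infinitely larger than $n^{m-1}$. Then $\Omega$ meets $o(n)$ fibers, each in $\lesssim n^{m-1}$ words by (★). So $\Omega$ is null.

Now suppose $\Omega$ is non-null. For almost every $(w,c)\in\Omega\times E$, the vector $F^\circ(wc)$ is supported on a cluster that meets $L_cy(w)$. So for some $k$ and at least half of these pairs, its support lies in the $\sim_k$-neighborhood of $L_cy(w)$. Its entries are bounded integers. Hence $(c,y(w),F^\circ(wc))$ takes $\lesssim n^2$ values on these $\gtrsim n^{m+1}$ pairs.

By Cauchy–Schwarz, $\gtrsim n^{2m}$ triples $(w,w',c)$ satisfy $y(w)=y(w')$ and $F^\circ(wc)=F^\circ(w'c)$. By (★), only $\lesssim n^{2m-1}$ pairs in $\Omega^2$ have $y(w)=y(w')$. Thus $\gtrsim n^{2m-1}$ pairs agree for a non-null set of $c$, and these pairs are equivalent by Lemma A 3. So the fibers meeting $\Omega$ cannot all have size $o(n^{m-1})$. ∎

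### A.4 Construction of the Group

Let $\Gamma_{m,k}$ be the set of values of $\pi$ on $E^m$ whose fibers have size between $n^{m-1}/k$ and $kn^{m-1}$. It has size $\lesssim n$. Give $\Gamma=\bigcup_{m,k}\Gamma_{m,k}$ the measure $\mathrm{st}(|\cdot|/n)$. A subset of $\Gamma$ is null exactly when its preimage under $\pi$ is null.

For any values $\alpha,\beta$ of $\pi$, define $\alpha\beta$ internally as a most frequent value of $\pi(wv)$ with $\pi(w)=\alpha$ and $\pi(v)=\beta$. Choose $w,v$ uniformly, and choose $w',v'$ uniformly from their fibers. By Lemma A 4, almost surely
$$\pi(wv)=\pi(w'v)=\pi(vw')=\pi(v'w')=\pi(w'v').$$
Hence $\pi(wv)=\pi(w)\pi(v)$ almost everywhere. The product on $\Gamma$ is therefore commutative and associative almost everywhere, and it pulls null sets back to null sets. Lemma A 4(1) also gives:

> (C) There is a conull set $\Gamma'\subset\Gamma$ such that distinct $\alpha,\alpha'\in\Gamma'$ satisfy $\alpha\beta\ne\alpha'\beta$ for almost every $\beta$.

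A *multiplier* is an almost everywhere defined map $\tau:\Gamma\to\Gamma$ with three properties. It raises length by a constant and is given on each length by an internal function. It pulls null sets back to null sets. It satisfies $\tau(\alpha\beta)=\tau(\alpha)\beta$ almost everywhere. We identify multipliers that agree almost everywhere.

**Lemma A 5.** *Multipliers form a commutative cancellative semigroup under composition. Two multipliers that agree on a non-null set are equal.*

*Proof.* Closure under composition is immediate. Every multiplier satisfies $\tau(\alpha)\beta=\tau(\beta)\alpha$ almost everywhere. So, almost everywhere,
$$\sigma\tau(\alpha)\,\beta=\sigma(\beta)\tau(\alpha)=\tau\sigma(\beta)\,\alpha=\tau\sigma(\alpha)\,\beta,$$
and (C) gives $\sigma\tau=\tau\sigma$.

If $\sigma=\tau$ on a non-null set $Z$, then $\sigma(\beta)\alpha=\tau(\beta)\alpha$ for almost every $(\alpha,\beta)\in Z\times\Gamma$. Again (C) gives $\sigma=\tau$. Finally, if $\sigma\rho=\tau\rho$, then the set where $\sigma$ and $\tau$ agree has conull preimage under $\rho$, so it is non-null. ∎

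For almost every letter $c$, the map $\tau_c(\alpha)=\pi(c)\alpha$ is a multiplier. Here the condition on null sets follows from (★) applied to $w\mapsto\pi(cw)$, and the rest follows from Fubini. Take a non-null internal set $E_1$ of such good letters with $\pi(E_1)\subset\Gamma'$. Regard $A=\{\tau_c:c\in E_1\}$ as a subset of the abelian group of fractions of the semigroup, written additively.

Two compositions of maps $\tau_c$ are equal exactly when they agree on at least half of $Z:=\pi(E_1)$. So each sumset $kA-lA$ is a quotient of $E_1^{k+l}$ by an internal relation, and addition between these sumsets is internal. By (C) and (★), the map $c\mapsto\tau_c$ is bounded-to-one. Hence $|A|\asymp n$.

**Lemma A 6.** *$|mA|\lesssim n$ for every standard $m$.*

*Proof.* Choose representatives of the elements $\tau\in mA$ internally. Call $(\alpha,\gamma)$ a *witness* for $\tau$ if $\alpha\in Z$ and $\tau(\alpha\beta)=\gamma\beta$ for at least two thirds of the $\beta\in Z$. Two elements with a common witness agree at $\alpha\beta$ for a third of the $\beta\in Z$. These points form a non-null set, since multiplication by $\alpha$ is a multiplier. So distinct elements have no common witness.

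For each $\tau$, the pair $(\alpha,\tau(\alpha))$ is a witness for almost every $\alpha\in Z$. By saturation there is one $k$ such that every $\tau$ has at least $|Z|/2$ witnesses in $Z\times\Gamma_{m+1,k}$. Thus $|mA|\le2|\Gamma_{m+1,k}|$. ∎

We use the commutative case of the following result.

**Theorem A 1** ([14, Theorem 2.10], with the normal form of Definition 2.6 there). *For every $\kappa$ there is a $C$ with the following property. Let $U=-U\ni0$ be a finite subset of a commutative cancellative local group in which all sums of at most 200 elements of $U$ are defined. Suppose $U+U\subset T+U$ for a symmetric $T\subset3U$ with $|T|\le\kappa$.*

*Then there are a finite subgroup $H$, elements $u_1,\dots,u_r$ with $r\le C$, and integers $N_i\ge0$ such that the sums $\eta+\sum_in_iu_i$, for $\eta\in H$ and $|n_i|\le N_i$, are defined, are distinct, lie in $4U$, and number at least $|U|/C$.*

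**Lemma A 7.** *There are an internal abelian group $G$ with $|G|\asymp n$, a non-null internal set $E'\subset E$, and a bounded-to-one internal map $\mu:E'\to G$ with the following property. Put $\mu(c_1\cdots c_m)=\sum_i\mu(c_i)$. On a conull set of good words in $(E')^m$, each value of $\mu(w)$ occurs with only finitely many clusters $P(w)$.*

*Proof.* Ruzsa's triangle inequality and covering lemma [16, Chapter 2] are counting arguments, so they apply to our internal sumsets. The first gives $|mA-mA|\le|2mA|^2/|mA|\lesssim n$. The second shows that $U=2A-2A$ satisfies $U+U\subset T+U$ for a finite symmetric $T\subset2U$.

The set $1000U$, with partial addition, is an internal commutative cancellative local group. Transferring Theorem A 1 gives an internal injection
$$\phi:B=H\times\prod_{i=1}^r[-N_i,N_i]\to4U,\qquad \phi(\eta,n_1,\dots,n_r)=\eta+\sum_in_iu_i,$$
where $r$ is finite and $|B|\asymp n$. The sum $\phi(b_1)+\dots+\phi(b_m)$ depends only on $b_1+\dots+b_m$. This follows by internal induction, moving one unit vector or one element of $H$ at a time between summands.

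Since $|A-\phi(B)|\lesssim n$, some translate $t+\phi(B)$ contains $\gtrsim n$ elements of $A$. Let $E'$ consist of the letters of $E_1$ with $\tau_c=t+\phi(b_c)$ for some $b_c\in B$. Put $G=H\times\prod_i\mathbb Z/(2N_i+1)$, and let $\mu(c)$ be the image of $b_c$ in $G$.

For almost every $w=c_1\cdots c_m$, the composition $\tau_{c_1}\cdots\tau_{c_m}$ is multiplication by $\pi(w)\in\Gamma'$. By (C), the sum $\sum_ib_{c_i}$ then determines $\pi(w)$ and hence $P(w)$. Each value of $\mu(w)$ arises from boundedly many such sums. ∎

### A.5 Proof of Theorem 2

Let $G$ act on the first coordinate of $V=G\times Y$ and the $L_x$ on the second. For $c\in E'$, the *$c$-neighbors* of $z\in V$ are the points of $L_cz+\mu(c)$. Measure subsets of $V$ by $\mathrm{st}(|\cdot|/n)$.

An internal subset of $V$ is *thin* if its fibers over both $G$ and $Y$ are bounded. A countable union of thin sets is *$\sigma$-thin*. Let $d(z,C)$ be the probability over $c\in E'$ that $z$ has a $c$-neighbor in $C$. We need three elementary facts.

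- **(a)** Since $\mu$ is bounded-to-one, $d(z,C)\le\kappa\cdot\mathrm{meas}(C)$ for a standard $\kappa$.
- **(b)** For thin $C$ and standard $\theta>0$, let $C^\theta$ be the set of points that have a $c$-neighbor in $C$ for at least $\theta|E'|$ letters. Double counting in each fiber shows that $C^\theta$ is thin.
- **(c)** For $\sigma$-thin $C,C'$, only countably many $t$ make $C\cap(C'+t)$ non-null. Indeed, for thin sets $\sum_t|C\cap(C'+t)|\lesssim n$.

A *sheet* is a $\sigma$-thin set $\mathcal S$ with $d(z,\mathcal S)=1$ for every $z\in\mathcal S$. Translates and countable unions of sheets are sheets. By the square rule, so is $L_x\mathcal S$ for every $x\in X$.

**Lemma A 8.** *If $\mathcal S$ is $\sigma$-thin and $d(z,\mathcal S)=1$ for almost every $z\in\mathcal S$, then $\mathcal S^+=\{z:d(z,\mathcal S)>0\}$ is a sheet. A nonempty sheet exists.*

*Proof.* By (b), $\mathcal S^+$ is $\sigma$-thin. Let $z\in\mathcal S^+$. On a non-null internal set of letters $c$, choose internally a $c$-neighbor $z_c\in\mathcal S$ of $z$. By (a) and Fubini, for almost every $c'$ and almost every such $c$, the point $z_c$ has a $c'$-neighbor in $\mathcal S$. By commutation, that point is a $c$-neighbor of one of the at most $D$ $c'$-neighbors of $z$. One of these serves a non-null set of $c$, and so lies in $\mathcal S^+$. Hence $d(z,\mathcal S^+)=1$.

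For existence, exhaust the conull set of Lemma A 7, up to a null set, by internal sets $\Omega_{m,k}$ increasing in $k$. Let $C_{m,k}$ consist of the points $(g,y)$ for which at least $n^{m-1}/k$ words $w\in\Omega_{m,k}$ satisfy $\mu(w)=g$ and $y(w)\sim_ky$. Fixing $g$ leaves $\lesssim n^{m-1}$ such words, and so does fixing $y$, by (★). Each word serves boundedly many points. So $C_{m,k}$ is thin. Put $\mathcal S=\bigcup_{m,k}C_{m,k}$.

By Lemma A 7 and saturation, $(\mu(w),y(w))$ takes $\lesssim n$ values on $\Omega_{m,k}$. So for almost every $w$ its value is taken $\gtrsim n^{m-1}$ times, and $\{\mu(w)\}\times P(w)\subset\mathcal S$. By Fubini, for almost every $w$ this also holds for almost all $wc$. Since $P(wc)\in L_cP(w)$, we get $d(\cdot,\mathcal S)=1$ on $\{\mu(w)\}\times P(w)$.

A point of $C_{m,k}$ with $d<1$ thus has all of its at least $n^{m-1}/k$ words in a fixed null set. Such points form a null set. Hence $\mathcal S^+$ is a nonempty sheet. ∎

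**Lemma A 9.** *There is a sheet $\mathcal S_0$ such that every sheet is covered, up to a null set, by countably many translates of $\mathcal S_0$.*

*Proof.* The triples $(y,c,y')$ with $c\in E'$ and $y'\in L_cy$ form an internal set of size $\asymp n^2$. For a sheet $\mathcal S$, let $\mathcal E(\mathcal S)$ consist of those for which $(g,y)$ and $(g+\mu(c),y')$ lie in $\mathcal S$ for some $g$. Since sheets are closed under countable unions, some $\mathcal S_0$ maximizes the measure of $\mathcal E(\mathcal S_0)$. Then $\mathcal E(\mathcal S)\setminus\mathcal E(\mathcal S_0)$ is null for every sheet $\mathcal S$.

By Fubini and thinness, almost every $(g,y)\in\mathcal S$ has the following property. For almost every $c$ there are $y'$ and $g'$ with
$$(g+\mu(c),y')\in\mathcal S,\qquad (g',y)\in\mathcal S_0,\qquad (g'+\mu(c),y')\in\mathcal S_0 .$$
There are countably many possible $g'$, so one of them serves a non-null set of $c$. Put $t=g-g'$. Then $(g,y)\in\mathcal S_0+t$, and $\mathcal S\cap(\mathcal S_0+t)$ is non-null by (a). By (c), there are countably many such $t$. ∎

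The next lemma removes the exceptional null set.

**Lemma A 10.** *There is a thin set $\mathcal L$, contained in a sheet, such that every sheet is contained in countably many translates of $\mathcal L$.*

*Proof.* Put $z_0=(0,y_0)$ and $\varepsilon=1/(4\kappa)$. Let $N$ be the set of all $c$-neighbors of $z_0$ for $c\in E'$. It has finite measure, so some sheet $\mathcal S_1$ maximizes $\mathrm{meas}(N\cap\mathcal S_1)$. Choose a thin $C_1\subset\mathcal S_1$ that contains all but measure less than $\varepsilon$ of this intersection. By maximality,
$$\mathrm{meas}\big((N\cap\mathcal S)\setminus C_1\big)<\varepsilon\quad\text{for every sheet }\mathcal S.\tag{3}$$

For each $x\in X$, the thin set $L_xC_1$ lies in the sheet $L_x\mathcal S_1$. By Lemma A 9, all but $\varepsilon n$ of its points are covered by finitely many translates of a thin subset of $\mathcal S_0$. By saturation, one thin set $C_0\subset\mathcal S_0$ and one number $k$ of translates suffice for all $x$. Put $\mathcal L=C_0^{1/(3k)}$. It is thin and lies in the sheet $\mathcal S_0^+$.

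Let $z$ be any point of a sheet $\mathcal S$. After a translation, $z=(0,y)$. By the hypothesis of Theorem 2, some $x$ joins $y$ to $y_0$. For almost every $c$, the point $z$ has a $c$-neighbor $z_c\in\mathcal S$. The square rule gives a $c$-neighbor of $z_0$ in $L_xz_c\subset L_x\mathcal S$.

By (3) and (a), this neighbor lies in $C_1$ except with probability at most $1/4$, and then $z_c\in L_xC_1$. By (a) again, $z_c$ lies in one of the $k$ translates of $C_0$ except with a further probability of at most $1/4$. So some $t$ satisfies
$$d\big(z,\mathcal S\cap(C_0+t)\big)\ge1/(2k).$$
Thus $z\in\mathcal L+t$, and $\mathcal S\cap(C_0+t)$ is non-null. By (c), only countably many $t$ occur as $z$ ranges over $\mathcal S$. ∎

*Proof of Theorem 2.* The set $\mathcal L$ is nonempty because a nonempty sheet exists. For each $x$, the internal set $L_x\mathcal L$ lies in a sheet, and hence in countably many translates of $\mathcal L$. By saturation, finitely many suffice, and their number is bounded uniformly in $x$. So there are sets $\Phi(x)$ of bounded size, chosen internally, with
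$$L_x\mathcal L\subset\mathcal L+\Phi(x).$$

Put $\Lambda(y)=\{g:(g,y)\in\mathcal L\}$. Thinness bounds both $|\Lambda(y)|$ and the number of points that carry a given label. If $L_x(y,y')>0$ and $g\in\Lambda(y)$, then $(g,y')\in L_x\mathcal L$, so $g\in\Lambda(y')+\Phi(x)$.

Some $\Lambda(y)$ is nonempty. This $y$ is joined to every point, and it has a neighbor in every $L_x$. So all the sets $\Lambda(y')$ and $\Phi(x)$ are nonempty. We have obtained the conclusion of Theorem 2 in the ultraproduct with a finite $K$, which contradicts the choice of counterexamples. ∎
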